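# A Sharp Budget Threshold for Standard UCB in Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the maximum of $N$ centered, jointly Gaussian variables does the upper confidence bound (UCB) rule find with $T$ noise-free evaluations? Wüthrich, Schölkopf and Krause showed that a symmetrized rule, which also searches for the minimum, attains the optimal worst-case fraction $\sqrt{\log T/\log N}$. They asked whether standard UCB does too. We show that the answer changes at
$$\log T=12^{-2/3}(\log N)^{1/3}(\log\log N)^{4/3}.$$
Below this threshold, we construct a prior that steers UCB towards arms with strongly negative posterior mean. It then falls behind the symmetrized rule by a factor of up to $(\log N)^{1/6-o(1)}$. A matching guarantee determines the worst-case exponent at every budget below the threshold, and shows that standard UCB is asymptotically optimal above it.

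## 1 Introduction

When a function has far more candidate inputs than can be evaluated, a natural objective is to secure a fraction of its maximum. Wüthrich et al. [1] determined the best fraction that can be guaranteed over all centered Gaussian priors. Their policies, EI2 and UCB2, have an unusual feature: they spend part of the budget looking for the *minimum*.

For the standard, one-sided rules, the guarantee in [1] is weaker, and it is vacuous for $T\le N^{1/4}$. The authors attribute this gap to their proof and leave its removal open. Their experiments support this view.

We settle the question for UCB. For polynomial budgets, and well below, the gap is indeed an artifact. For smaller budgets it is real. For example, there is a prior on which UCB with $\exp((\log N)^{1/3})$ evaluations finds less than UCB2 finds with $(\log N)^{O(1)}$ evaluations. We locate the transition between these regimes, including its constant.

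### 1.1 Related Work

#### 1.1.1 Guarantees for UCB

The Gaussian-process version of UCB was analyzed by Srinivas et al. [2], and Russo and Van Roy [3] gave bounds in expectation over the prior. Iwazaki [4] proves nearly optimal noise-free rates for standard kernels, and Zheng [5] studies how large the confidence width must be. These results become informative when the budget suffices to reduce the uncertainty substantially. To our knowledge, [1] contains the best previous guarantee for UCB that is uniform over covariances with $T\ll N$.

#### 1.1.2 Failures of Optimism

Optimistic rules can have suboptimal cumulative regret in linear bandits [6] and, with large confidence widths, in kernel bandits [7, 8]. These results concern noisy observations of a fixed function. In our example, observations are exact, exploration carries no penalty, and the function is drawn from the prior that UCB uses.

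#### 1.1.3 Techniques

Our guarantee borrows from [1] the idea of summing one-step expected improvements, and from [1, 3] a union bound in expectation. Lemma 4 is a variant of a determinant inequality of DeVore, Petrova and Wojtaszczyk [9]. The new ingredients are the hard prior and a comparison between UCB's current index and the distribution of its later actions.

## 2 Problem Definition

Let $F\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is any positive semidefinite $N\times N$ matrix. At time $t$ the agent chooses an arm $A_t\in[N]$ and observes $Y_t=F_{A_t}$. Let $\mathcal H_t$ be the history after $t$ evaluations, and let $M_t^n$ and $\sigma_t^n$ be the posterior mean and standard deviation of $F_n$. Put
$$\hat F=\max_nF_n,\qquad \hat Y_t=\max_{k\le t}Y_k,\qquad \hat Y=\hat Y_T.$$
The normalized regret of [1] is $1-\mathbb E\hat Y/\mathbb E\hat F$. Throughout, logarithms are natural, $c,C>0$ are absolute constants that may change between occurrences, and
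$$L=\log N,\qquad \ell=\log T,\qquad a=\sqrt{2L},\qquad \ell_*=12^{-2/3}L^{1/3}(\log L)^{4/3}.$$

## 3 Results

### 3.1 Optimization Algorithms

**Definition 1 (UCB and UCB2 [1]).** UCB chooses $A_{t+1}$ to maximize the *index* $M_t^n+a\sigma_t^n$. UCB2 instead maximizes
$$\max\{M_t^n-\hat Y_t,\ \min_{k\le t}Y_k-M_t^n\}+a\sigma_t^n.$$
Ties are broken by any fixed deterministic rule.

We study the worst-case ratio of standard UCB,
$$\rho(N,T)=\inf_{\Sigma:\ \mathbb E\hat F>0}\frac{\mathbb E\hat Y}{\mathbb E\hat F}.$$
The benchmark is Corollary 1 of [1]. For $N\ge T\ge500$ and every $\Sigma$, UCB2 satisfies
$$\mathbb E\hat Y\ge\Big(1-T^{-\frac1{2\sqrt\pi}}\Big)\sqrt{\frac{\ell-\log(3\ell^{3/2})}{L}}\ \mathbb E\hat F.\tag{1}$$
No policy can improve on the leading term $\sqrt{\ell/L}$. Indeed, for $\Sigma=I$ we have $\mathbb E\hat Y\le\sqrt{2\ell}$ and $\mathbb E\hat F=(1+o(1))a$.

### 3.2 Lower Regret Bound for Standard UCB

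**Theorem 1.** Let $T$ be sufficiently large and $\ell\le\ell_*$. There is a centered Gaussian prior on $N$ arms on which UCB satisfies
$$\mathbb E\hat Y\le C\sqrt{\log\ell},\qquad\text{while}\qquad \mathbb E\hat F\ge c\sqrt L\,e^{-(1+o(1))\kappa},\quad \kappa=\frac{2\ell^{3/2}}{3\sqrt L\log\ell}.$$
Here $o(1)$ refers to $T\to\infty$, uniformly in $N$.

*Proof outline* (see Appendix A for the proof). The prior makes UCB record its observations in the posterior *covariance*. After observing a Gaussian vector $g$, UCB chooses among nearly tied arms and prefers those labeled by the codeword most aligned with $g$. Evaluating them reduces the variance of all arms at the next level, except those whose means are most negative given $g$. These arms keep the highest index, so UCB evaluates them, and in doing so prepares the next trap.

Each level lasts about $\ell$ times as long as its predecessor. The scale of the arms must shrink between levels, by about $e^{-\kappa}$ in total. ∎

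The theorem also holds for the time-varying width $\sqrt{2\log(Nt^2\pi^2/(6\delta))}$ of [2], for fixed $\delta\in(0,1)$; see Section A.4.

### 3.3 Upper Regret Bound for Standard UCB

**Theorem 2.** Let $N\to\infty$, $2\le T\le N$ and $\ell/\ell_*\to x\in[0,\infty]$. If $x\le1$, then $\rho(N,T)\ge L^{-1/2+x^{3/2}/6-o(1)}$. If $x>1$, then $\rho(N,T)\ge(1-o(1))\sqrt{\ell/L}$.

*Proof outline* (see Appendix B for the proof). If UCB finds little, the arms it evaluates late must have large posterior variance. Draw one such arm from an independent run. At an earlier time in the actual run, its posterior mean is zero on average, and little of that variance can have been removed. The earlier index must therefore be larger than the later one. Iterating backwards gives a very large index at the second evaluation, which by itself forces a large value of $\mathbb E\hat Y$. ∎

### 3.4 The Threshold

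**Corollary 1.** Under the assumptions of Theorem 2,
$$\rho(N,T)=\begin{cases}(\log N)^{-\frac12+\frac16x^{3/2}+o(1)},&0\le x\le1,\\[3pt](1+o(1))\sqrt{\log T/\log N},&x>1.\end{cases}$$

*Proof.* Theorem 2 gives the lower bounds. For $x\ge1$, the upper bound follows from $\Sigma=I$. For $0<x<1$, apply Theorem 1. Here $\log\ell=(\frac13+o(1))\log L$ and $\ell_*^{3/2}=\sqrt L(\log L)^2/12$, so $\kappa=(x^{3/2}/6+o(1))\log L$. The case $x=0$ follows because $\rho$ is nondecreasing in $T$. ∎

In particular, the worst-case budget that standard UCB needs for a fixed normalized regret $r\in(0,1)$ is $N^{(1-r)^2+o(1)}$, the same as for the optimal policy.

## 4 Relation to UCB2

Below the threshold, the rule that also searches for the minimum can be much better at finding the maximum.

**Corollary 2.** Let $T\to\infty$ and $\ell/\ell_*\to x<1$. On the prior of Theorem 1,
$$\mathbb E\hat Y^{\mathrm{UCB}}\le\ell^{-(1-x^{3/2})/2+o(1)}\ \mathbb E\hat Y^{\mathrm{UCB2}}.$$
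If $\ell\le L^{1/3}$, then UCB2 with $\lceil\ell^C\rceil$ evaluations obtains a larger expected maximum than UCB with $T$ evaluations.

*Proof.* Inequality (2) below gives $\kappa\le(x^{3/2}/2+o(1))\log\ell$. Combining Theorem 1 with (1) proves the first claim. If $\ell\le L^{1/3}$, then $\kappa=o(1)$ and $\mathbb E\hat F\ge c\sqrt L$. Now apply (1) with budget $\lceil\ell^C\rceil$ for a large constant $C$. ∎

## 5 Limitations

The hard prior is artificial, and its effect appears only for extremely large $N$. It limits what can be proved uniformly over covariances, but does not predict behavior on common kernels.

As in [1], performance is the best *evaluated* value. Theorem 1 makes no claim about a procedure that finally recommends the arm of largest posterior mean.

For $x\le1$, we determine $\rho$ only up to a factor $(\log N)^{o(1)}$. We do not treat noise, nonzero prior means or expected improvement.

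## 6 Conclusion

The large-domain guarantee for UCB2 extends to standard UCB when $\log T\ge(1+\varepsilon)\ell_*$, for any fixed $\varepsilon>0$. It fails by an unbounded factor when $T\to\infty$ with $\log T\le(1-\varepsilon)\ell_*$. The transition comes from the cost of steering UCB: each extension of the trap shrinks the scale of the remaining arms, until the first few evaluations already secure the optimal worst-case fraction.

## References

[1] M. Wüthrich, B. Schölkopf, A. Krause. Regret bounds for Gaussian-process optimization in large domains. NeurIPS, 2021. arXiv:2104.14113.

[2] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[3] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

[4] S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006.

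[5] Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

[6] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

[7] W. Wang, X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.

[8] Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171.

[9] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.

[10] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix

Auxiliary notation is local to each appendix. We use two standard facts about a standard Gaussian vector $G$ [10].

- *Concentration.* If $W$ is $b$-Lipschitz, then $\mathbb P(W(G)-\mathbb EW(G)\ge z)\le e^{-z^2/(2b^2)}$ for $z\ge0$.
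- *Sudakov's inequality.* If the points of a finite set $S$ are at mutual distance at least $b$, then $\mathbb E\max_{s\in S}\langle s,G\rangle\ge cb\sqrt{\log|S|}$.

## A Proof of Theorem 1

### A.1 Choosing the Parameters

Put $\lambda=\log\ell$. Either $L\ge\ell^3$ or $\log L<3\lambda$, so the definition of $\ell_*$ gives
$$\frac{\ell^{3/2}}{\sqrt L}\le\max\Big\{1,\ \tfrac34(\ell/\ell_*)^{3/2}\lambda^2\Big\}.\tag{2}$$
In particular, $a\ge\sqrt L\ge\ell^{3/2}/\lambda^2$ and $\kappa\le\lambda/2$.

Let $K,R,d$ be powers of two within a factor of two of $\ell/\lambda^{12}$, $\lambda^6$ and $\ell^2/\lambda^5$, respectively. Put $Q=Rd$. Then
$$\begin{gathered}\frac1{KR}\asymp\frac{\lambda^6}{\ell},\qquad\frac Q{a^2}=O\Big(\frac{\lambda^5}\ell\Big),\qquad\frac{\sqrt\ell}a\le\frac{\lambda^2}\ell,\\ \frac d{a^2}+\frac\ell Q+\frac{\sqrt\ell}{Ra}=o\Big(\frac1\ell\Big),\qquad K\sqrt\ell+R\ell=o(a).\end{gathered}\tag{3}$$
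Set $n_j=(K/2)^j$ and $b_j=\sqrt{2\log n_j}$, and let $J$ be minimal with $n_J\ge T$. Then $J=(1+o(1))\ell/\lambda$, $b_J\le2\sqrt\ell$, and
$$\sum_{j=1}^J\frac{b_j}a=\Big(\frac23+o(1)\Big)\frac{J\sqrt{2\ell}}a=(1+o(1))\kappa.\tag{4}$$

Let $\mathcal C\subset\{\pm1\}^d$ be a maximal code with Hamming distance at least $d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}$ of the cube, so $|\mathcal C|\ge e^{d/8}$. Sudakov's inequality gives
$$\omega:=\mathbb E\max_{z\in\mathcal C}\langle z,G\rangle\ge cd.$$
Put $\gamma_j=b_j/(R\omega)=O(\sqrt\ell/Q)$. For $m$ a power of two, let $H^m$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$.

### A.2 The Prior

All seeds, variables $Z$ and private variables introduced below are independent standard normals.

**Seeds.** Split $[Q]$ into batches $I_1,\dots,I_R$ of size $d$. Each level $j=0,\dots,J$ has a vector of *seeds* $g_j\in\mathbb R^Q$. Write $g_j^{(r)}$ for its restriction to $I_r$, and similarly for other vectors. Let $s_j^*$ be the almost surely unique maximizer of $\langle s,g_j\rangle$ over $s\in\mathcal C^R\subset\{\pm1\}^Q$.

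**Blocks and cores.** Level $j$ has variables $Z^+_{j,i,w},Z^-_{j,i,w}$ for $i\in[Q]$ and $w\in[n_{j+1}]$. It has one *block* $(j,i,v)$ for each $i\in[Q]$ and $v\in[n_j]$. Given a sign $\epsilon$ and a word $s\in\mathcal C^R$, the block has $K$ *slots*:

- the $K/2$ outputs $Z^\epsilon_{j,i,w}$ with $(v-1)K/2<w\le vK/2$;
- $K/2-1$ private variables, which do not depend on $(\epsilon,s)$ and occur in no other block;
- one input, $\sum_{i'\in[Q]}H^Q_{ii'}Z^{-s_{i'}}_{j-1,i',v}$.

At level $0$ there is no word $s$, and the input is another private variable. The *cores* of the block are the entries of $H^K$ applied to its vector of slots. Each has variance one. For a core $X$ at a positive level, its *part* $X^{(r)}$ is the sum of its input terms with $i'\in I_r$, with the coefficients they have in $X$.

**Phases.** Order the pairs $(j,r)$ lexicographically. Give each a *seed phase* followed by a *block phase*. Assign a number $u_p$ to each phase $p$, starting with $a$ and setting
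$$u_p=u_{p-1}\cdot\begin{cases}e^{-1/\ell}(1-b_j/a)&\text{if $p$ is the first phase of level $j\ge1$},\\ e^{-1/(R\ell)}&\text{otherwise.}\end{cases}\tag{5}$$
By (2) and (4), the last of these numbers satisfies
$$u_{\min}=(1+o(1))\,a\,e^{-(1+o(1))\kappa}\ge\ell^{1-o(1)}.\tag{6}$$

**Arms.** There are three kinds.

1. The seed phase $p$ of $(j,r)$ has the arms $(u_p/a)g_{j,i}$ for $i\in I_r$.

2. The block phase $p$ of $(j,r)$ has one arm for each block $(j,i,v)$ with $i\in I_r$, each $k\in[K]$, each word $s$, and each $z\in\mathcal C$, with coordinates indexed by $I_r$. Its value is
$$\frac{u_p}{a-b_j}(X+B),\qquad B=-\gamma_j\langle s,g_{j-1}\rangle+\frac{\langle z,g_j^{(r)}\rangle}{ad}.$$
Here $X$ is the $k$-th core of the block for $(\epsilon,s)=(z_i,s)$. The first term of the *bias* $B$ is absent at level $0$.

3. All remaining arms are *fillers*. They are independent of each other and of everything else, with standard deviation $u_{\min}/(2a)$.

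There are at most $T^2$ tuples $(j,i,v,k)$. Hence there are at most $e^Q\le N/2$ arms of the first two kinds, at most $e^Q$ cores, and at most $T^2R2^d\le e^d$ parts. The factors $u_p/a$ and $u_p/(a-b_j)$ are at most one, and $\operatorname{Var}B=O(\ell/Q)$.

Call every seed arm *intended*. Call a block arm and its core intended if $s=s^*_{j-1}$ and $z=s_j^{*(r)}$. Orthogonality will refer to prior covariance, with all labels held fixed. The intended slots of all blocks together are orthonormal, since outputs and inputs use opposite members of each pair $Z^\pm$. The intended cores are therefore orthonormal too. Conditionally on the seeds, they are independent standard normals.

### A.3 A Likely Event

For a fixed linear combination $P$ of the underlying normals, write
$$M_t(P)=\mathbb E[P\mid\mathcal H_t],\qquad D_t(P)=\operatorname{Var}P-\operatorname{Var}(P\mid\mathcal H_t).$$

**Lemma 1.** With probability $1-O(\ell^{-4})$, the following statements hold.

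(a) For all $j,r$,
$$\|g_j\|_\infty\le C\sqrt\lambda,\qquad\|g_j^{(r)}\|_1\le d,\qquad|\langle s_j^{*(r)},g_j^{(r)}\rangle-\omega|\le\lambda\sqrt d.$$

(b) Every intended core at level $j$ satisfies $|X|\le b_j+C\sqrt\lambda$. Every core satisfies $|X|\le\ell^{2/3}$.

(c) For all times $t$, cores $X$ and parts $P$,
$$M_t(X)\le\frac a4D_t(X)+\frac{4Q}a,\qquad M_t(P)\le\frac a4D_t(P)+\frac{4d}a.$$

*Proof.* For (a), there are at most $\ell^4$ seeds. On $\mathbb R^d$, the functions $\|g\|_1$ and $\max_{z\in\mathcal C}\langle z,g\rangle$ are $\sqrt d$-Lipschitz, with means $\sqrt{2/\pi}\,d$ and $\omega$. Concentration and a union bound apply.

Level $j$ has $QKn_j\le\ell^4e^{b_j^2/2}$ intended cores, so a union bound gives the first claim of (b). Any core is the sum of a non-input term and an input term. There are at most $2T^2$ non-input terms, of variance at most one, and at most $e^Q$ input terms, of variance $1/K$. With the required probability, all cores are thus $O(\sqrt\ell+\sqrt{Q/K})=\ell^{1/2+o(1)}$.

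For (c), given $\mathcal H_{t-1}$, the increment of $M_t(P)$ is centered Gaussian with the known variance $D_t(P)-D_{t-1}(P)$. Hence $\exp(aM_t(P)/2-a^2D_t(P)/8)$ is a nonnegative martingale starting at one. It ever exceeds $e^\zeta$ with probability at most $e^{-\zeta}$. Take $\zeta=2Q$ for cores and $\zeta=2d$ for parts, and apply a union bound. ∎

On this event, the bias of an intended arm at level $j$ is
$$B=-b_j+O(\gamma_jR\lambda\sqrt d+1/a)=-b_j+o(1).\tag{7}$$

### A.4 The Trajectory of UCB

**Lemma 2.** On the event of Lemma 1, UCB goes through the phases in order. In each phase it evaluates every intended arm once and no other arm.

*Proof.* Suppose this is true so far. Let $p$ be the first unfinished phase, belonging to $(j,r)$. We omit time subscripts.

Every bias in an evaluated arm involves only seeds evaluated before it. The posterior is therefore obtained by orthogonal projection onto the span of the evaluated seeds and cores. In particular:

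- each seed is either known or still has its prior distribution;
- seeds and cores remain uncorrelated;
- all intended slots of a completed block phase are known.

By Lemma 1(a), $|M(B)|=O(\sqrt\ell)$ for every bias. By concavity of the square root, an arm $\alpha(X+B)$ has index at most
$$\alpha a\Big[1+\frac{M(X)+M(B)}a-\frac{D(X)}2+\frac{\operatorname{Var}(B\mid\mathcal H)}2\Big].\tag{8}$$

The unevaluated intended arms of phase $p$ share one index. By (7), it equals $u_p(1+O(1/a))$. In Cases 1–5, we show that the competing arm has index at most
$$u_p\Big(1-\frac1{2R\ell}\Big),\tag{9}$$
which is smaller by (3). Case 6 treats the remaining arms.

*Case 1: fillers, evaluated seeds and seeds of later phases.* If unevaluated, these have index at most $u_{\min}/2$ or $u_pe^{-1/(R\ell)}$. An evaluated seed arm has index $O(\sqrt\lambda)=o(u_{\min})$.

*Case 2: block arms of earlier phases.* At levels up to $j-2$, both members of every pair $Z^\pm$ are known. One was an intended output, and the other is determined by the intended inputs of the next level. An arm at such a level is therefore known. Its index is at most $\ell^{2/3}+O(\sqrt\ell)=o(u_{\min})$, by Lemma 1(b) and (6).

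At levels $j-1$ and $j$, we have $\alpha a=(1+o(1))u_p$. The private variables of the block are known, so $D(X)\ge1/3$. By Lemma 1(c) and (8), the index is at most $(11/12+o(1))u_p$.

It remains to consider a block arm in a phase $q\ge p$, at a level $j'\ge j$. Call it *inconsistent* if $s^{(r')}\ne s_{j'-1}^{*(r')}$ for some $r'$ such that the block phase of $(j'-1,r')$ is complete.

*Case 3: inconsistent arms.* The two codewords differ in at least $d/4$ coordinates. At each of them, the input uses an intended output that is already known. Each such variable has squared coefficient $1/(KQ)$ in $X$, so $D(X)\ge1/(4KR)$. Also, $\alpha a\le u_p(1+O(\lambda^2/\ell))$. Lemma 1(c), (3) and (8) bound the index by
$$u_p\Big(1-\frac1{16KR}+O(\lambda^5/\ell)\Big),$$
which is below (9).

*Case 4: consistent arms with $j'>j$.* If $j'>j+1$, then $M(X)=D(X)=M(B)=0$.

Suppose $j'=j+1$. In batches before $r$, the input uses the unobserved member of each pair. In batches after $r$, neither member has been observed. Thus $X-X^{(r)}$ is orthogonal to everything evaluated, and Lemma 1(c) for the part $X^{(r)}$ gives
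$$M(X)\le\frac a4D(X)+\frac{4d}a.$$
The batches before $r$ contribute negatively to $M(B)$, by consistency and Lemma 1(a). Batch $r$ contributes at most $\gamma_{j'}d=O(\sqrt\ell/R)$, and the other terms contribute zero.

For either value of $j'$, (3) shows that the bracket in (8) is at most $1+o(1/\ell)$. By (5), $\alpha a=u_q/(1-b_{j'}/a)\le e^{-1/\ell}u_p$. This gives (9).

*Case 5: consistent arms with $j'=j$ and $q>p$.* Here $s=s_{j-1}^*$, so the input is the intended one. All slots of the block are orthogonal to everything evaluated. Hence $M(X)=D(X)=0$. Moreover, $M(B)=-b_j+o(1)$ and $\operatorname{Var}(B\mid\mathcal H)\le1/(a^2d)$. The index is $u_q(1+O(1/a))$, and $u_q\le u_pe^{-1/(R\ell)}$. This gives (9).

*Case 6: consistent arms with $q=p$.* The bias is known. It is at most the intended bias, with equality only for $z=s_j^{*(r)}$.

The core $X$ is orthogonal to everything evaluated outside its own block. Let $X_k$ range over the evaluated cores of that block, and put $\theta_k=\operatorname{Cov}(X,X_k)$. Each $\theta_k$ is a sum of terms $\pm1/K$, so $|\theta_k|\le K\theta_k^2$. By Lemma 1(b) and (3),
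$$M(X)=\sum_k\theta_kX_k\le C\sqrt\ell\,K\sum_k\theta_k^2\le\frac a2D(X).$$
It follows that $M(X)+a\sqrt{1-D(X)}\le a$, with equality only if $D(X)=0$. The index is thus strictly below the intended index, unless the arm is itself intended and unevaluated.

These cases cover all competing arms and complete the induction. ∎

The same proof allows any widths $a_t\in[a,a+1]$. During phase $p$, every posterior standard deviation is $O(u_p/a)$. Each index therefore changes by $O(u_p/a)$, which is negligible compared with the margin in (9). Case 6 holds for every width at least $a$. The widths of [2] lie in this interval for $t\le T$, because $\ell=o(a)$.

### A.5 Final Bound

There are at least $n_J\ge T$ intended arms. On the event of Lemma 1, UCB evaluates only these, and each has value at most $C\sqrt\lambda$ by Lemma 1(a), (b) and (7).

To handle the complementary event, note that $\mathbb E[(\hat Y_+)^2]=O(Q)$. Indeed, there are at most $e^Q$ non-filler arms, each of variance at most two. The distinct fillers evaluated form an initial segment, of length at most $T$, of an i.i.d. centered Gaussian sequence of variance at most one. By Cauchy–Schwarz, the complementary event contributes $O(\sqrt Q/\ell^2)=o(1)$. Hence $\mathbb E\hat Y\le C\sqrt\lambda$.

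Finally, there are at least $N/2$ fillers, so
$$\mathbb E\hat F\ge c\,\frac{u_{\min}}{2a}\sqrt{\log(N/2)}\ge c\,u_{\min}.$$
Together with (6), this proves Theorem 1. ∎

## B Proof of Theorem 2

Take $N$ large. Scale the prior so that $\mathbb E\hat F=1$, and put $y=\mathbb E\hat Y\le1$. All estimates below are uniform in $\Sigma$.

Write $F_n=\langle f_n,G\rangle$ for a standard Gaussian vector $G$. The first arm is deterministic and has maximal variance. Put $v_n=f_n-f_{A_1}$. Since
$$1\ge\mathbb E\max\{F_n,Y_1\}=\|v_n\|/\sqrt{2\pi},$$
we have $\|v_n\|\le3$. For $t\ge1$, let $V_t=\operatorname{span}(f_{A_1},\dots,f_{A_t})$, so that $\sigma_t^n=\operatorname{dist}(v_n,V_t)\le3$. Define
$$U_t=\max_n(M_t^n+a\sigma_t^n)-Y_1,\qquad s_t=\sigma_t^{A_{t+1}},\qquad\Delta_t=\hat Y_t-Y_1.$$
Then $\Delta_t\ge0$, and $\mathbb E\Delta_t\le y$ for $t\le T$.

### B.1 Lower Bounds on the Index

**Definition 2.** A number $w$ is an *$h$-floor* if there is a 3-Lipschitz function $W$ of $G$ with $\mathbb EW=w$ such that, almost surely,
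$$U_t\ge\mathbb E[W\mid\mathcal H_t]\qquad\text{for }1\le t\le h.$$
Decreasing $w$ or $h$ preserves this property.

**Lemma 3.** The number $1-2/a^2$ is an $h$-floor for every $h$. Every $1$-floor is at most $6ay$.

*Proof.* We have
$$\hat F-Y_1\le U_t+\sum_n(F_n-M_t^n-a\sigma_t^n)_+.$$
For a standard normal $\xi$ with density $\varphi$, $\mathbb E(\xi-a)_+\le\varphi(a)/a^2$. The sum therefore has conditional expectation at most $3N\varphi(a)/a^2\le2/a^2$. Taking $W=\hat F-Y_1-2/a^2$ proves the first claim.

For the second, put $\xi=Y_1/\|f_{A_1}\|$. For deterministic coefficients $c_n$,
$$U_1=u(\xi):=\max_n(c_n\xi+a\sigma_1^n)\ge0.$$
On the event $u(\xi)\ge u(-\xi)$, the selected arm $n$ satisfies $c_n\xi\ge0$, since $u(-\xi)\ge u(\xi)-2c_n\xi$. On this event,
$$\mathbb E[\Delta_2\mid\xi]\ge\frac{c_n\xi}2+\frac{\sigma_1^n}{\sqrt{2\pi}}\ge\frac{u(\xi)}{3a}.$$
By symmetry of $\xi$, this event carries at least half of $\mathbb Eu(\xi)$. Thus $\mathbb EU_1\le6ay$, and every $1$-floor is at most $\mathbb EU_1$. ∎

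### B.2 Few Evaluations Remove Little Variance

**Lemma 4.** Let $z_1,\dots,z_h$ be vectors of norm at most 3, and suppose
$$0\le q_t\le\min\{q,\ \operatorname{dist}(z_t,\operatorname{span}(z_1,\dots,z_{t-1}))\}.$$
For every subspace $V$ of dimension at most $k$ and every $\theta\in(0,1)$,
$$\sum_t\operatorname{dist}(z_t,V)\ge\sum_tq_t-3\theta h-qk\log(1/\theta).$$

*Proof.* Put $r_t=\operatorname{dist}(z_t,V)+3\theta$ and $S=\{t:q_t>r_t\}$. The parallelepiped spanned by $(z_t)_{t\in S}$ has volume at least $\prod_{t\in S}q_t$.

Apply the linear map that multiplies $V$ by $\theta$ and fixes $V^\perp$. It multiplies this volume by at least $\theta^k$, and sends $z_t$ to a vector of norm at most $r_t$. Hadamard's inequality gives
$$\sum_{t\in S}\log(q_t/r_t)\le k\log(1/\theta).$$
For $t\in S$ we have $q_t-r_t\le q\log(q_t/r_t)$, and otherwise $q_t-r_t\le0$. Summing proves the claim. ∎

### B.3 Moving a Floor Backwards in Time

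**Lemma 5.** Let $1\le k\le h\le T-1$ and $0\le b<a$, and put $p=\mathbb P(\xi\ge b)$ for a standard normal $\xi$. If $w\ge1/2$ is an $h$-floor, then
$$w'=\frac1{1-b/a}\Big[\Big(1-\frac{9k\log^2a}h-\frac8{a^2}\Big)w-\Big(1+\frac1{ph}\Big)y\Big]$$
is a $k$-floor.

*Proof.* Given $\mathcal H_t$, the variable $Y_{t+1}-Y_1$ is Gaussian with mean $U_t-as_t$ and standard deviation $s_t$. With conditional probability at least $p$, the increment $\Delta_{t+1}-\Delta_t$ is therefore at least
$$e_t=\big(U_t-(a-b)s_t-\Delta_t\big)_+.$$
Summing gives $\sum_{t\le h}\mathbb Ee_t\le y/p$.

Put $\bar w=w+\log a\le3w\log a$ and $q_t=\min\{s_t,\bar w/(a-b)\}$. Then
$$(a-b)q_t\ge\min\{U_t,\bar w\}-\Delta_t-e_t.$$
Let $W$ witness that $w$ is an $h$-floor. By Jensen's inequality and concentration, for $t\le h$ and large $a$,
$$\mathbb E\min\{U_t,\bar w\}\ge\mathbb E\min\{W,\bar w\}\ge w-\int_{\log a}^\infty e^{-z^2/18}\,dz\ge w-a^{-2}.$$
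Consequently,
$$\frac{a-b}h\sum_{t\le h}\mathbb Eq_t\ge w-a^{-2}-\Big(1+\frac1{ph}\Big)y.\tag{10}$$

Define the deterministic probability vector $\nu_n=h^{-1}\sum_{t\le h}\mathbb P(A_{t+1}=n)$. Fix a subspace $V$ of dimension at most $k$. Apply Lemma 4 to each realization of $z_t=v_{A_{t+1}}$, with $q=\bar w/(a-b)$ and $\theta=a^{-3}$. Its hypothesis holds because $z_1,\dots,z_{t-1}\in V_t$. Taking expectations and using (10) gives
$$(a-b)\sum_n\nu_n\operatorname{dist}(v_n,V)\ge w-\frac4{a^2}-\Big(1+\frac1{ph}\Big)y-\frac{3k\bar w\log a}h.$$
Since $w\ge1/2$ and $\bar w\le3w\log a$, it follows that
$$a\sum_n\nu_n\operatorname{dist}(v_n,V)\ge w'.$$

This deterministic inequality holds for *every* such $V$. We may therefore substitute the random subspace $V_t$ for any $t\le k$. Bounding the maximal index below by its $\nu$-average,
$$U_t\ge\sum_n\nu_n(M_t^n-Y_1)+w'=\mathbb E\Big[\Big\langle\sum_n\nu_nv_n,G\Big\rangle+w'\ \Big|\ \mathcal H_t\Big].$$
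The variable inside the expectation is 3-Lipschitz with mean $w'$. ∎

### B.4 Final Bound

Lemma 3 gives $y\ge1/(7a)$, which settles $x=0$. Assume $x>0$, so that $\log a=o(\ell)$. Set
$$\beta=\sqrt{\frac\ell L},\qquad K=\Big\lceil\frac{a\log^3a}{\sqrt\ell}\Big\rceil,\qquad J=\Big\lfloor\frac{\log(T-1)}{\log K}\Big\rfloor.$$
For $1\le j\le J$, we apply Lemma 5 with
$$h=K^j,\qquad k=K^{j-1},\qquad b=b_j:=\sqrt{2(j\log K-2\log a)_+}<a.$$

First, $ph\ge\log a$. If $b_j=0$, this follows from $ph\ge K/2$. Otherwise, the bound $p\ge\varphi(b_j)/(1+b_j)$ gives $ph\ge a^2/(\sqrt{2\pi}(1+a))$. Second, uniformly in $j$,
$$\eta:=\frac{9\log^2a}K+\frac8{a^2}=o(\beta),\qquad\frac{b_j}a=\beta\big(\sqrt{j/J}+o(1)\big).$$

Put $\bar y=(1+1/\log a)y$, and define
$$w_J=1-\frac2{a^2},\qquad w_{j-1}=w_j\Big[1+\Big(\frac{b_j}a-\eta-\frac{\bar y}{w_j}\Big)_+\Big].\tag{11}$$
By backward induction, each $w_j$ is a $K^j$-floor. If the positive part vanishes, we keep the previous floor. Otherwise Lemma 5 supplies a floor at least as large as $w_{j-1}$. Lemma 3 now gives
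$$w_0\le6ay.\tag{12}$$

Fix $\varepsilon\in(0,1)$, and suppose that $y\le(1-\varepsilon)\beta$ along a subsequence of instances. Put
$$\Lambda=J\beta=(1+o(1))\Big(\frac\ell{\ell_*}\Big)^{3/2}\frac{\log^2L}{12\log K}.$$
Fix $0<\delta<\varepsilon/2$. For $j>(1-\delta)J$, the positive part in (11) is eventually at least $\varepsilon\beta/3$. There are at least $\delta J$ such steps, so
$$\log w_j\ge\varepsilon\delta\Lambda/6-o(1)\qquad\text{for }j\le(1-\delta)J.\tag{13}$$

If $x=\infty$, then $\Lambda/\log L\to\infty$, since $\log K\le\log L$. In this case (13) contradicts (12) and $y\le1$.

If $0<x<\infty$, then
$$\log K=\big(\tfrac13+o(1)\big)\log L,\qquad\Lambda=\big(\tfrac14x^{3/2}+o(1)\big)\log L,\qquad\beta=L^{-1/3+o(1)}.$$
By (13), $\bar y/w_j=o(\beta)$ uniformly for $j\le(1-\delta)J$. Summing logarithms in (11) over these steps yields
$$\log w_0\ge\Lambda\Big(\frac23(1-\delta)^{3/2}-o(1)\Big).$$
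Since $\delta$ can be arbitrarily small, (12) implies
$$y\ge L^{-1/2+x^{3/2}/6-o(1)}.\tag{14}$$

For $1<x<\infty$, (14) contradicts $y\le\beta=L^{-1/3+o(1)}$. Thus, for every $x>1$ and every $\varepsilon$, we eventually have $y>(1-\varepsilon)\beta$.

For $0<x\le1$, take $\varepsilon=1/2$. Instances with $y\le\beta/2$ satisfy (14) by the argument above. The others satisfy it because $-1/2+x^{3/2}/6\le-1/3$. This proves Theorem 2. ∎
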